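\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title[Binary sampling and Huffman coding]{Adaptive binary sampling is within an additive constant of Huffman coding for every prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal $x\in\{0,1\}^n$ is drawn from an arbitrary known distribution with entropy $H$. It is sampled sequentially with binary sampling vectors, and of each sample we learn only whether it exceeds a chosen threshold. We prove that $x$ can be determined without error from at most $H+C$ samples on average, where $C$ is an absolute constant. For discrete signals with arbitrary real amplitudes such a bound is false, but $H+O(H^{5/6}+\log(1/\delta))$ samples suffice if an error probability $\delta$ is allowed.
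\end{abstract}

\maketitle

\section{Introduction}

Let $x\in\{0,1\}^n$ be an unknown signal, drawn from a known distribution $P$ with entropy $H(P)$. A binary sampling vector measures the sum of the components of $x$ over a set $\Lambda$. We keep one bit of each sample, namely the answer to the question
\begin{equation}\label{test}
\text{is}\quad \sum_{i\in\Lambda}x_i>\tau\ ?
\end{equation}
Both $\Lambda$ and $\tau$ may depend on the earlier answers. Any scheme of yes/no questions needs at least $H(P)$ of them on average, and a Huffman code \cite{Huf52} uses fewer than $H(P)+1$. However, the code may ask any of the $2^{2^n}$ questions about $x$, while at most $n2^n$ nontrivial questions have the form \eqref{test}. The problem is to determine how much this restriction costs.

Huffman codes were brought into compressed sampling by Aldroubi, Wang and Zarringhalam \cite{AWZ08}, who test whether each binary sample vanishes. They show that their scheme is optimal for $1$-sparse signals. For $s$-sparse signals they note that the correspondence with Huffman codes breaks down, and give the bound $s\log n+2s$, in which $P$ does not appear. In discussing compressible signals they suggest, but do not study, thresholds adapted to $\Lambda$ and to the distribution.

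For binary signals, testing whether a sample vanishes is group testing (see \cite{AJS19} and the references therein). There the classical upper bounds exceed the information theoretic bound by a multiple of $s$, both for all $s$-element supports \cite{Hwa72,All13} and for arbitrary families of them \cite{Tri96}. The bounds for independent and for correlated priors in \cite{KJP14,NSS24} also contain a term proportional to the expected sparsity. For group tests such a term cannot be avoided in general \cite{Ung60}. Tests with a fixed threshold were introduced in \cite{Dam06}. Selectable thresholds were recently studied in \cite{TMS26}, for supports of a given size.

Another line of work asks which restricted families of questions can replace a Huffman code. Comparisons in a linear order achieve $H(P)+2$ \cite{GM59}, and comparisons together with equality questions achieve $H(P)+1$ \cite{DFGM17}. A lexicographic comparison on $\{0,1\}^n$ is a threshold test, but with exponentially large weights. With weights $0$ and $1$, the same methods give $H(P)+n$ when applied to one component at a time, and $H(P)+2s$ when applied to one nonzero component at a time. We know of no earlier bound for general $P$ whose excess over $H(P)$ does not grow with the sparsity.

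Our main result (Theorem \ref{main}) is that, for every $n$ and every $P$, the questions \eqref{test} determine $x$ after at most
\[
H(P)+C
\]
samples on average, where $C$ is an absolute constant. No sparsity, independence or symmetry is assumed. Thus the correspondence between binary sampling and Huffman coding extends from $1$-sparse priors to all priors, up to a bounded number of samples.

A question answered positively with probability $\frac12+\beta$ wastes about $\beta^2$ bits, so we must make these squares summable. Suppose that the remaining candidates for $x$ lie at Hamming distance about $D$ from each other. A random $\Lambda$ gives $\beta$ of order $D^{-1/2}$, and $D$ or more questions may be needed to halve $D$. This allows a constant loss at each of an unbounded number of scales. We do better by adding a few indices to $\Lambda$, so as to move the median of the sample to a half-integer. This can fail only when the probabilities $\Pr(X_i=1)$ are close to fractions with small denominators. Since these probabilities are martingales, they cannot remain there for long.

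The last step is the usual local time estimate for a martingale. We also borrow the principle that random observations destroy correlations \cite{Mon08,RT12}, and the study of random projections through two independent copies of the signal \cite{DF84}.

Section \ref{NP} fixes the notation. In Section \ref{discard} we reduce the problem to one in which unlikely signals may be discarded. Sections \ref{random}--\ref{resonant} construct the questions, and Section \ref{algorithm} gives the algorithm and the main theorem. Section \ref{real} treats real amplitudes. Section \ref{EX} contains examples, two of which show that the hypotheses are needed.

\section{Notation and preliminaries}\label{NP}

\subsection{Random vectors}
\begin{enumerate}
\item Let $\Omega=\{1,\dots,n\}$. For $\Lambda\subset\Omega$ and $x\in\R^n$ we write $y_\Lambda(x)=\sum_{i\in\Lambda}x_i$. A \emph{test} is a question ``is $y_\Lambda(x)>\tau$?'' with $\tau\in\R$.
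\item All distributions have finite support. Given a distribution $\mu$, the vectors $X,X'$ are independent with law $\mu$, and $\E$ is the expectation over them.
\item The number of components in which $x$ and $x'$ differ is $d(x,x')$. The diameter of $\supp\mu$ in this metric is $\diam\mu$.
\item For $\mu$ on $\{0,1\}^n$ we put $p_i=\mu(X_i=1)$ and $q_i=\min(p_i,1-p_i)$. For any $c\in\supp\mu$,
\begin{equation}\label{sumq}
\sum_i q_i\le \E\, d(X,c)\le\diam\mu .
\end{equation}
\end{enumerate}

\subsection{Trees}
\begin{enumerate}
\item A \emph{sampling tree} is a finite binary tree with a test at each internal node and a vector, its label, at each leaf. The depth of the leaf reached by $x$ is $\ell(x)$. The tree \emph{finds} $x$ if this leaf has label $x$.
\item If a node $v$ is reached with probability $\mu(v)>0$, its \emph{excess} is $\operatorname{depth}(v)-\log(1/\mu(v))$. Here and below $\log=\log_2$. The excess increases by at most $1$ along each edge.
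\item A test answered positively with probability $p$ has \emph{bias} $\beta=|p-\frac12|$ and \emph{loss} $1-H(p,1-p)\le4\beta^2$.
\item The loss of a tree is the expected sum of the losses of the tests asked, each computed conditionally on the earlier answers. By the chain rule, it equals $\E\,\ell(X)$ minus the entropy of the leaf, which is the expected excess of the leaf.
\end{enumerate}

We use the alphabetic codes of Gilbert and Moore in the following form.

\begin{lemma}[\cite{GM59}]\label{GM}
Let $Z$ be a real function on $\supp\mu$ such that each question ``is $Z>z$?'' can be answered by one test. Then $Z$ can be determined by a tree whose leaves all have excess at most $2$.
\end{lemma}

\subsection{Other notations}
\begin{enumerate}
\item $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.
\item When a parameter $\Delta$ has been fixed, $A\preceq B$ means $A\le C(\log\Delta)^CB$ for an absolute constant $C$.
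\item $D_0$ is a sufficiently large absolute constant.
\end{enumerate}

\section{Theory}\label{Th}

\subsection{Discarding signals}\label{discard}
It will be enough to find a fixed fraction of the signals efficiently, because an attempt that is going badly can be abandoned in time.

\begin{lemma}\label{cut}
Let $\mu$ be a distribution on $\R^n$, and let $B\ge0$ and $a>0$. Suppose that a tree finds every $x$ in a set $E$ with $\mu(E)\ge a$, and that $\ell(x)\le\log(1/\mu(x))+B$ on $E$. Then there is a tree which finds $X$ with probability at least $a/2$ and whose leaves all have excess at most $B+\log(2/a)+1$.
\end{lemma}

\begin{proof}
Cut each branch at its first node $v$ with excess greater than $B+\log(2/a)$, and label $v$ arbitrarily. The points of $E$ reach distinct leaves of the original tree and satisfy $\mu(x)\le2^{B-\ell(x)}$. By Kraft's inequality, those passing through $v$ have total mass at most $2^{B-\operatorname{depth}(v)}<\frac a2\mu(v)$. Hence the cuts remove mass at most $a/2$ from $E$.
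\end{proof}

A \emph{procedure} starts from a distribution $\mu$ and reaches a point mass after finitely many adaptively chosen moves. There are two kinds of moves.
\begin{enumerate}
\item Ask a test, draw the answer according to the current distribution, and condition on it. The loss is that of the test.
\item Condition on a set whose current probability is $b>0$, that is, \emph{discard} its complement. The loss is $\log(1/b)$.
\end{enumerate}

\begin{lemma}\label{proc}
If $\mu$ has a procedure with expected total loss at most $C_0$, then the hypothesis of Lemma \ref{cut} holds with $B=C_0+2$ and $a=2^{-B}$.
\end{lemma}

\begin{proof}
The tests of the procedure form a tree which finds each possible final point $x$. Let $r_j$ be the probabilities of the answers on the path to $x$, and $b_j$ those of the retained sets. The procedure ends at $x$ with probability $\nu(x)=\prod r_j$, and $\mu(x)=\prod r_j\prod b_j$. Thus
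\[
\sum_x\sqrt{\mu(x)2^{-\ell(x)}}
=\sum_x\nu(x)\,2^{-\frac12\left(\sum(1+\log r_j)+\sum\log(1/b_j)\right)}\ge2^{-C_0/2},
\]
where the sums run over the final points. We used Jensen's inequality and the fact that the conditional mean of $1+\log r_j$ is the loss of the $j$-th test.

The points with $\ell(x)>\log(1/\mu(x))+B$ contribute at most $2^{-B/2}$ to the left side. If $E$ is the set of the other final points, then $E$ contributes at most $\mu(E)^{1/2}$, by the Cauchy--Schwarz and Kraft inequalities. So $\mu(E)^{1/2}\ge2^{-C_0/2}-2^{-B/2}=2^{-B/2}$.
\end{proof}

\subsection{Random sampling vectors}\label{random}
Our procedure will begin by determining $y_\Omega(x)$. We therefore call $\mu$ a \emph{state} if it is a distribution on $\{0,1\}^n$ and $y_\Omega$ is constant on its support.

Let $\Lambda$ be a uniformly random subset of $\Omega$, and write $y=y_\Lambda$. Put $\sigma_i=1$ for $i\in\Lambda$ and $\sigma_i=-1$ otherwise. On the support of a state,
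\begin{equation}\label{signs}
y(x)=\text{const}+\tfrac12\sum_i\sigma_ix_i .
\end{equation}
So $2(y(x)-y(x'))$ is a sum of $d=d(x,x')$ independent signs. For $d\ge1$, the Hoeffding and Paley--Zygmund inequalities give
\begin{equation}\label{tails}
\begin{aligned}
\Pr\nolimits_\Lambda\big(|y(x)-y(x')|>R\big)&\le2e^{-2R^2/d},\\
\Pr\nolimits_\Lambda\big(|y(x)-y(x')|>\sqrt d/4\big)&\ge3/16 .
\end{aligned}
\end{equation}

For $0\le\theta\le\pi$, let $\phi_\theta(x)$ be the function $\Lambda\mapsto e^{\ii\theta y_\Lambda(x)}$, a unit vector in $L^2(2^\Omega)$. Then
\[
k_\theta(x,x'):=\langle\phi_\theta(x),\phi_\theta(x')\rangle=\cos(\theta/2)^{d},\qquad 0\le k_\theta(x,x')\le e^{-\theta^2d/8}.
\]
We define
\[
v_\theta=\E\,\phi_\theta(X),\qquad K_\theta=\|v_\theta\|^2=\E\,k_\theta(X,X'),\qquad \Psi(\mu)=\int_0^\pi K_\theta^{3/4}\,d\theta .
\]
The function $\Psi$ is convex and takes values in $[0,\pi]$. In particular, no test decreases its expectation. Discarding mass $\gamma$ moves $v_\theta$ by at most $2\gamma$, and so changes $\Psi$ by at most $3\pi\gamma$.

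Let $w=\max_j\mu(y=j)$. Fourier inversion gives $w\le\frac1\pi\int_0^\pi|\E e^{\ii\theta y(X)}|\,d\theta$. By Minkowski's inequality,
\begin{equation}\label{atom}
(\E_\Lambda w^2)^{1/2}\le\frac1\pi\int_0^\pi K_\theta^{1/2}\,d\theta .
\end{equation}
The same bound holds for the restriction of $\mu$ to any set, without normalization.

Let $M$ be a power of $2$. A \emph{round of order $M$} along $\Lambda$ is defined as follows.
\begin{enumerate}
\item If $w\le1/(2M)$, split the values of $y$ into $M$ consecutive \emph{cells}, each with probability within $w$ of $1/M$. Find the cell of $y(x)$ with $\log M$ tests. The loss is the relative entropy of the cell with respect to the uniform law. Bounding it by the $\chi^2$ divergence, we see that it is at most $2M^2w^2$.
\item If $w>1/(2M)$, determine $y(x)$ by Lemma \ref{GM}, with loss at most $2$. For the analysis only, form $M$ consecutive cells of probability $1/M$ by breaking ties with an independent uniform variable.
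\end{enumerate}
In both cases the loss is at most $8M^2w^2$, and every cell $b$ has probability $\mu(b)\in[\frac1{2M},\frac3{2M}]$. The \emph{range} of a cell is the smallest interval containing its values of $y$. Each range ends no later than the next one begins.

Let $G_M$ be the expected increase of $\Psi$ in a round, averaged over $\Lambda$. Let $v_{\theta,b}$ be the mean of $\phi_\theta(X)$ given the cell $b$, and put
\[
\Gamma_\theta=\E_\Lambda\sum_b\mu(b)\|v_{\theta,b}-v_\theta\|^2 .
\]
Since $k_\theta\ge0$, we have $\|v_{\theta,b}\|\le\min(1,2M\|v_\theta\|)$. On a ball of radius $s$ about $0$, the function $\|v\|^{3/2}$ is strongly convex with parameter $\frac34s^{-1/2}$. The cell is a randomized function of the outcome of the round, so by Jensen's inequality
\begin{equation}\label{gain}
G_M\ge\frac38\int_0^\pi\Gamma_\theta\,\max\big(1,(2M)^{-1/2}K_\theta^{-1/4}\big)\,d\theta .
\end{equation}

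The next lemma expresses that a round keeps close signals together and separates distant ones.

\begin{lemma}\label{separate}
Let $r,a>0$. Suppose that $\mu\{x':d(x,x')\ge r\}\ge a$ for every $x\in\supp\mu$, and that $M\ge48/a$. Then
\[
\Gamma_\theta\ge\frac a8K_\theta-4e^{-\theta\sqrt r/4}.
\]
\end{lemma}

\begin{proof}
Let $R=\sqrt r/4$, and let $W(x)$ be the set of cells whose range meets $[y(x)-R,y(x)+R]$. At most two of these ranges are not contained in that interval. By \eqref{tails},
\[
\E_\Lambda\,\mu(W(x))\le1-\frac{3a}{16}+\frac3M\le1-\frac a8 .
\]
Put $z_b=\E[\phi_\theta(X)\one_{b\in W(X)}]$ and $k=k_\theta(X,X')$. Since $k\ge0$,
\begin{align*}
\sum_b\mu(b)\langle v_{\theta,b},z_b\rangle&\ge\E\big[k\,\one_{|y(X)-y(X')|\le R}\big],\\
\sum_b\mu(b)\|z_b\|^2&\le\E\big[k\,\mu(W(X))\big].
\end{align*}
Now use $\|v_{\theta,b}\|^2\ge2\langle v_{\theta,b},z_b\rangle-\|z_b\|^2$, average over $b$ and $\Lambda$, and subtract $K_\theta$. This gives
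\[
\Gamma_\theta\ge\frac a8K_\theta-2\,\E\big[k\Pr\nolimits_\Lambda(|y(X)-y(X')|>R)\big].
\]
For a pair at distance $d\ge1$, the last integrand is at most $2e^{-\theta^2d/8-r/(8d)}\le2e^{-\theta\sqrt r/4}$. For $d=0$ it vanishes.
\end{proof}

\subsection{Clustered and regular states}
The \emph{scale} of a state is the least integer $D$ such that $\mu\{x':d(x,x')\le D\}>\frac12$ for some $x\in\supp\mu$. For $D>D_0$ we set
\[
r=D\log^4D,\qquad\theta_1=D^{-1/2}\log^2D,
\]
and we let $M$ be the power of $2$ in $[D^{1/10},2D^{1/10})$. Such a state is \emph{clustered} if
\[
G_{128}\ge1/D\qquad\text{or}\qquad G_M\ge D^{-4/5}.
\]

\begin{lemma}\label{cluster}
Let $\mu$ be a state with $D>D_0$.
\begin{enumerate}
\item[(i)] If $\mu$ is clustered, then some round increases the expectation of $\Psi$ by an amount $g>0$ and has loss $\lesssim g$.
\item[(ii)] If $\mu$ is not clustered, then
\begin{equation}\label{smooth}
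\int_0^\pi K_\theta^{1/2}d\theta\lesssim D^{-1/2},\qquad\int_{\theta_1/2}^\pi K_\theta^{1/2}d\theta\lesssim D^{-2/3},
\end{equation}
and some ball $\{x:d(c,x)<r\}$ has mass at least $1-48/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{separate} to rounds of order $128$, with distance $D$ and $a=\frac12$. On the set $\Theta$ of those $\theta$ with $K_\theta\ge128e^{-\theta\sqrt D/4}$, it gives $\Gamma_\theta\ge K_\theta/32$. By \eqref{gain}, $\int_\Theta K_\theta^{3/4}d\theta\lesssim G_{128}$. We use H\"older's inequality on $\Theta$ and the exponential bound off $\Theta$. For $0\le\theta_0\le\pi$ we get
\begin{equation}\label{high}
\int_{\theta_0}^\pi K_\theta^{1/2}d\theta\lesssim G_{128}^{2/3}+D^{-1/2}e^{-\theta_0\sqrt D/8}.
\end{equation}

(i) Suppose that $G_{128}\ge1/D$. By \eqref{atom} and \eqref{high}, the average loss of a round of order $128$ is $\lesssim G_{128}^{4/3}+1/D\lesssim G_{128}$. Suppose instead that $G_{128}<1/D$. Then $\E_\Lambda w^2\lesssim1/D$, so a round of order $M$ has average loss $\lesssim M^2/D\lesssim G_M$. In either case the average loss is strictly less than a constant times the average increase of $\Psi$. The same strict inequality then holds for some $\Lambda$.

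(ii) The bounds \eqref{smooth} follow from \eqref{high}. If there is no ball as claimed, then Lemma \ref{separate} applies to rounds of order $M$, with distance $r$ and $a=48/M$. For $\frac12D^{-1/2}\le\theta\le D^{-1/2}$ we have $K_\theta\ge\frac14\cos(\theta/2)^{2D}\ge\frac3{16}$, and hence
\[
\Gamma_\theta\ge\frac9{8M}-4e^{-(\log D)^2/8}\ge\frac1M .
\]
By \eqref{gain}, $G_M\gtrsim D^{-3/5}$. This contradicts $G_M<D^{-4/5}$.
\end{proof}

For any state, let $\Delta$ be the least power of $2$ with $\Delta\ge\max(1,\diam\mu)$. A state with $D>D_0$ is \emph{regular} if it is not clustered and $\diam\mu\le4r$. In a regular state
\[
D\le\Delta\le8D\log^4D,
\]
so $D$ and $\Delta$ are interchangeable under $\preceq$. We now show that in such a state a random sample is almost uncorrelated with any function fixed in advance.

\begin{lemma}\label{decor}
In a regular state there are numbers $\kappa_\theta\ge0$ with $\int_0^{\theta_1}\kappa_\theta^{1/2}d\theta\preceq\Delta^{-11/20}$ such that, for every complex function $g$ with $|g|\le1$,
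\[
\E_\Lambda\big|\E[e^{\ii\theta y(X)}g(X)]\big|\le|\E\,g(X)|+\kappa_\theta^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde k(x,x')=\langle\phi_\theta(x)-v_\theta,\phi_\theta(x')-v_\theta\rangle$, which is real, and put $\kappa_\theta^2=\E\,\tilde k(X,X')^2$. The displayed inequality follows from
\[
\big\|\E[(\phi_\theta(X)-v_\theta)g(X)]\big\|^2=\E\big[\tilde k(X,X')g(X)\overline{g(X')}\big]\le\kappa_\theta .
\]

To bound $\kappa_\theta$, put $u_\Lambda=\E[(\phi_\theta(X)-v_\theta)e^{-\ii\theta y_\Lambda(X)}]$. Since $\tilde k$ has mean zero in each variable,
\[
\E_\Lambda\|u_\Lambda\|^2=\E[\tilde k(X,X')k_\theta(X,X')]=\kappa_\theta^2 .
\]
Fix $c\in\supp\mu$, and let $I_0$ be the interval with center $y(c)$ and radius $R=\sqrt\Delta\log\Delta$. Consider the cells of a round of order $M$. Choose a point $y_b$ in the range of each cell, taking it in $I_0$ when possible. The ranges do not overlap, so replacing $y(X)$ by the point $y_b$ of its cell changes $e^{-\ii\theta y(X)}$ by at most
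\[
3\theta R/M+2\mu(y\notin I_0)
\]
in $L^1$. It changes $u_\Lambda$ by at most twice this amount. The new vector is $\sum_b\mu(b)e^{-\ii\theta y_b}(v_{\theta,b}-v_\theta)$, and its squared norm has mean at most $\Gamma_\theta$.

By \eqref{tails}, $\E_\Lambda\mu(y\notin I_0)\le2e^{-2\log^2\Delta}$. Therefore $\kappa_\theta\preceq\Gamma_\theta^{1/2}+1/M$ for $\theta\le\theta_1$. Finally, $\int\Gamma_\theta\,d\theta\lesssim G_M<D^{-4/5}$ by \eqref{gain}. H\"older's inequality now gives
\[
\int_0^{\theta_1}\kappa_\theta^{1/2}d\theta\preceq\theta_1^{3/4}D^{-1/5}+\theta_1M^{-1/2}\preceq\Delta^{-11/20}.\qedhere
\]
\end{proof}

\subsection{Nearly balanced tests}
Put $Q=\lfloor\Delta^{1/300}\rfloor$ and $\eta=Q^{-4}$. Let $\mathcal F$ be the set of fractions in $(0,1)$ with denominator at most $Q$, and let
\[
J=\{i:\ p_i\text{ is within }\eta\text{ of a point of }\mathcal F\}.
\]
A regular state is \emph{resonant} if $\sum_{i\notin J}q_i<\Delta/Q$.

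\subsubsection{Existence}
\begin{lemma}\label{balance}
A regular state which is not resonant has a test with bias $\preceq\Delta^{-1/2}/Q$.
\end{lemma}

\begin{proof}
\emph{Step 1: a reserve of indices.} Let $U$ contain each index independently with probability $\rho=Q^{12}/\Delta$, independently of $\Lambda$. Fix $c\in\supp\mu$. Let $Z(x)$ be the number of $i\in U$ with $x_i\ne c_i$, and put $L=2Q^{12}$. Let $\mathcal E$ be the event that
\[
\sum_{i\in U\setminus J}q_i\ge Q^{11}/2\qquad\text{and}\qquad\mu(Z>L)\le\Delta^{-3}.
\]
The sum has mean at least $Q^{11}$, and its variance is at most its mean. Also $\Pr_U(Z(x)>L)\le e^{-Q^{12}/3}$ for each $x\in\supp\mu$, by Chernoff's bound. Hence $\Pr(\mathcal E)\ge\frac12$.

We claim that on $\mathcal E$ every real number is within $2/Q$, modulo $1$, of
\[
m_I:=\sum_{i\in I}p_i=\E\,y_I(X)
\]
for some $I\subset U$. There are two cases.

Suppose that the indices of $U$ with $q_i\le\eta$ have $\sum q_i\ge2$. Then those with $p_i\le\eta$, or those with $p_i\ge1-\eta$, have $\sum q_i\ge1$. The partial sums of the corresponding $p_i$ go around the circle $\R/\mathbb Z$ in steps of length at most $\eta$.

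Otherwise, at least $Q^{11}-4\ge4Q^{10}$ indices of $U$ have $p_i$ at distance greater than $\eta$ from $\mathcal F\cup\{0,1\}$. At least $2Q^5$ of these values lie in one interval of length $\eta/(2Q)$. Let $p$ be one of them. By Dirichlet's theorem there are integers $1\le m\le Q$ and $j$ with $|mp-j|\le1/Q$, and by the choice of $p$ we have $|mp-j|>\eta$. The sum of any $m$ of the values is within $\eta/2$ of $mp$. It therefore differs from $j$ by a number of fixed sign with modulus in $[\eta/2,2/Q]$. We can form $2/\eta$ disjoint groups of $m$ values, and adding these groups in turn takes us around the circle. This proves the claim.

Consequently, on $\mathcal E$ there are sets $I_1,\dots,I_Q\subset U$, depending only on $U$, such that every real number is within $3/Q$ of some $m_{I_j}$ modulo $1$.

\emph{Step 2: moving the median.} For an integer valued function $Y$ of $X$ and $t\in\R$, define
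\[
F_Y(t)=\frac1\pi\int_0^\pi\frac{\E\sin(\theta(Y-t))}{2\sin(\theta/2)}\,d\theta .
\]
This function is continuous. For $t\in\mathbb Z+\frac12$, the formula for the Dirichlet kernel gives $F_Y(t)=\mu(Y>t)-\frac12$.

Let $y'=y_{\Lambda\setminus U}(X)$, and choose $t_*$ with $F_{y'}(t_*)=0$. On $\mathcal E$ there are $I\in\{I_1,\dots,I_Q\}$ and $t\in\mathbb Z+\frac12$ with $|t-m_I-t_*|\le3/Q$. The test with set $(\Lambda\setminus U)\cup I$ and threshold $t$ has bias
\[
|F_{y'+y_I}(t)|\le|F_{y'+y_I}(t)-F_{y'}(t-m_I)|+|F_{y'}(t-m_I)-F_{y'}(t_*)| .
\]
Put $u_j=y_{I_j}(X)-m_{I_j}$ and $g_{j,\theta}=(e^{\ii\theta u_j}-1)/\theta$. Since $2\sin(\theta/2)\ge2\theta/\pi$, the bias is at most
\begin{equation}\label{bias}
\frac12\sum_{j=1}^Q\int_0^\pi\big|\E[e^{\ii\theta y'}g_{j,\theta}]\big|\,d\theta+\frac3{2Q}\int_0^\pi\big|\E\,e^{\ii\theta y'}\big|\,d\theta .
\end{equation}
It suffices to show that the mean over $U$ and $\Lambda$ of \eqref{bias} times $\one_{\mathcal E}$ is $\preceq\Delta^{-1/2}/Q$.

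\emph{Step 3: the estimates.} Let $g$ be a function with $|g|\le1$, which may depend on $U$ but not on $\Lambda$. Then $\E_\Lambda|\E[e^{\ii\theta y'}g]|^2\le\E\cos(\theta/2)^{d'}$, where $d'$ counts the indices outside $U$ at which $X$ and $X'$ differ. Averaging over $U$ replaces $\cos(\theta/2)^{d'}$ by $(\rho+(1-\rho)\cos(\theta/2))^{d(X,X')}$. This is at most $k_{\theta/2}(X,X')$, because $\rho\le\frac12$. Thus
\begin{equation}\label{offU}
\E_U\E_\Lambda\big|\E[e^{\ii\theta y'}g]\big|\le K_{\theta/2}^{1/2}.
\end{equation}
By \eqref{smooth}, the last term of \eqref{bias} has mean $\lesssim D^{-1/2}/Q$.

Fix $j$. On $\mathcal E$ we have $|g_{j,\theta}|\le|u_j|\le Z+\E Z$. This is at most $3L$ where $Z\le L$, and at most $2\Delta$ everywhere. We may therefore replace $g_{j,\theta}$ by $g=g_{j,\theta}\one_{Z\le L}$, with an error of at most $2\Delta^{-2}$. By \eqref{offU} and \eqref{smooth}, the frequencies $\theta>\theta_1$ then contribute $\lesssim LD^{-2/3}$.

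Let $\theta\le\theta_1$. Since $\E u_j=0$, we have $|\E g|\lesssim\theta L^2+\Delta^{-2}$. Where $g\neq0$, the difference $y(X)-y'$ is within $L$ of the constant $y_{\Lambda\cap U}(c)$. Hence
\[
\big|\E[e^{\ii\theta y'}g]\big|\le\big|\E[e^{\ii\theta y(X)}g]\big|+3\theta L^2 .
\]
Apply Lemma \ref{decor} to $g/(3L)$ with $U$ fixed. It shows that these frequencies contribute $\preceq L^2/\Delta+L\Delta^{-11/20}$.

Summing over $j$, we find that the first term of \eqref{bias} contributes
\[
\preceq Q^{25}\Delta^{-1}+Q^{13}\Delta^{-11/20}\lesssim\Delta^{-1/2}/Q,
\]
because $Q^{14}\le\Delta^{1/20}$.
\end{proof}

\subsubsection{Dependence on the entropy}
A state of given diameter can have arbitrarily large entropy, so Lemma \ref{balance} alone does not bound the total loss. We also need to know that large entropy forces small bias.

\begin{lemma}\label{entropy}
Let $\mu$ be a state, and suppose that the least bias $\beta$ of a test lies in $(0,\frac12)$. Put $\lambda=\log(2\Delta/\beta)$ and $\iota(x)=\log(1/\mu(x))$. Then
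\[
\beta\lesssim\sqrt\lambda\ \E\big[(1+\iota(X))^{-1/2}\,\one_{\iota(X)\le2\lambda\Delta}\big].
\]
\end{lemma}

\begin{proof}
Let $U_0=\{i:p_i<\beta\}$, $U_1=\{i:p_i>1-\beta\}$ and $V=\Omega\setminus(U_0\cup U_1)$. Let $Z_0(x)$ count the ones of $x$ in $U_0$, and $Z_1(x)$ its zeros in $U_1$. Let $E$ be the part of $\supp\mu$ on which $Z_0=Z_1=0$. We first show that
\begin{equation}\label{bigatom}
\max_j\mu(E\cap\{y_\Lambda=j\})\ge2\beta\qquad\text{for every }\Lambda .
\end{equation}
We may assume that $\Lambda\subset V$. Let $j$ be an integer median of $y_\Lambda$. No answer has probability in $(\frac12-\beta,\frac12+\beta)$, so $\mu(y_\Lambda\le j)\ge\frac12+\beta$. Add the indices of $U_0$ to $\Lambda$ one at a time. Each addition changes this probability by less than $\beta$, so it cannot cross the gap. Hence
\[
\mu(y_\Lambda+Z_0\le j)\ge\tfrac12+\beta .
\]
Adding instead the indices of $U_1$, and raising the threshold by one each time, we get $\mu(y_\Lambda-Z_1\ge j)\ge\frac12+\beta$. The two events intersect in $E\cap\{y_\Lambda=j\}$, which proves \eqref{bigatom}.

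By \eqref{sumq}, $|V|+1\le2^\lambda$. So at most $2^{\lambda s}$ points of $E$ lie within distance $s$ of a given one, and $|E|\le2^{\lambda\Delta}$. The points of $E$ with $\iota>2\lambda\Delta$ therefore have mass at most $2^{-\lambda}\le\beta/2$.

Divide the other points of $E$ into the class $\iota\le8\lambda$, of mass $\varepsilon_0$, and the classes $h<\iota\le2h$, of masses $\varepsilon_h$, for $h=8\lambda,16\lambda,32\lambda,\dots$. Within class $h$, a ball of radius $h/(2\lambda)$ has mass at most $2^{-h/2}$. The restriction of $\mu$ to this class thus has
\[
K_\theta\le2^{-h/2}+\varepsilon_h^2e^{-\theta^2h/(16\lambda)} .
\]
Average \eqref{bigatom} over $\Lambda$ and apply \eqref{atom} to each class. We obtain
\[
2\beta\le\frac\beta2+\varepsilon_0+\sum_h\Big(2^{-h/4}+O\big(\varepsilon_h\sqrt{\lambda/h}\big)\Big).
\]
Since $\sum_h2^{-h/4}\le2^{-\lambda}\le\beta/2$, the lemma follows.
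\end{proof}

\subsection{Resonant states}\label{resonant}
Let $N$ be the set of points within $2\eta$ of $\mathcal F$. Its length is at most $4\eta Q^2=4/Q^2$. Let $f$ be the concave $C^1$ function on $[0,1]$ with $f(0)=f(1)=0$ and $f''=-\one_N$ in the weak sense. Put
\[
\Phi_\Delta(\mu)=\sum_if(p_i).
\]
By concavity, no test increases the expectation of $\Phi_\Delta$. Since $|f'|\le4/Q^2$, \eqref{sumq} gives
\begin{equation}\label{range}
0\le\Phi_\Delta(\mu)\le4\Delta/Q^2\qquad\text{whenever }\diam\mu\le\Delta .
\end{equation}

\begin{lemma}\label{local}
A resonant state has a test with bias $\lesssim D^{-1/2}$ which decreases the expectation of $\Phi_\Delta$ by $\gtrsim D/(Q\Delta)$.
\end{lemma}

\begin{proof}
By \eqref{atom} and \eqref{smooth}, $\E_\Lambda w^2\lesssim1/D$. Moreover
\[
\E_\Lambda\Var\Big(\sum_{i\notin J}\sigma_iX_i\Big)=\sum_{i\notin J}\Var X_i<\Delta/Q .
\]
By Markov's inequality we can fix $\Lambda$ for which $w\lesssim D^{-1/2}$ and this variance is at most $3\Delta/Q$. Let $\tau$ be the least integer with $\mu(y>\tau)\le\frac12$, and let $A=\one_{y(X)>\tau}$. This test has bias at most $w\le\frac14$.

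Given $A=1$, the positive integer $y-\tau$ takes no value with probability above $4w$, so its conditional mean is at least $1/(8w)$. Thus $\Cov(y,A)\gtrsim\sqrt D$. By \eqref{signs},
\[
\sum_{i\in J}|\Cov(X_i,A)|\ge2\Cov(y,A)-\sqrt{3\Delta/Q}\ge c_0\sqrt D
\]
for an absolute constant $c_0\in(0,1]$.

Let $\xi_i$ be the change in $p_i$ caused by the answer. Then $\E\xi_i=0$ and $\E|\xi_i|=2|\Cov(X_i,A)|$. For $i\in J$ we have $f''=-1$ on $[p_i-\eta,p_i+\eta]$. Hence, for $0\le s\le\eta$,
\[
f(p_i+\xi_i)\le f(p_i)+f'(p_i)\xi_i-\big(s|\xi_i|-s^2/2\big).
\]
Each $i\in J$ has $q_i\ge1/(2Q)$, so $|J|\le2Q\Delta$. Take $s=c_0\sqrt D/(2Q\Delta)$, which is at most $\eta$. The indices in $J$ then decrease the expectation of $\Phi_\Delta$ by at least
\[
sc_0\sqrt D-s^2Q\Delta=c_0^2D/(4Q\Delta).
\]
The other indices do not increase it.
\end{proof}

\subsection{Algorithm for finding a binary signal}\label{algorithm}
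We combine the preceding lemmas into a procedure in the sense of Section \ref{discard}. All parameters refer to the current state.

\begin{algo}\label{alg}
Initialization: determine $y_\Omega(x)$ by Lemma \ref{GM}.

\noindent Repeat, each time performing the first step that applies:
\begin{enumerate}
\item If $D\le D_0$, choose a ball of radius $D$ with mass above $\frac12$ and discard its complement. Locate one by one the components in which $x$ differs from the center $c$, and stop.
\item If the state is clustered, perform the round of Lemma \ref{cluster}(i).
\item If $\diam\mu>4r$, discard the complement of the ball of Lemma \ref{cluster}(ii).
\item If the state is not resonant, ask a test of least bias.
\item Ask the test of Lemma \ref{local}.
\end{enumerate}
\end{algo}

Each of steps (2)--(5) makes the support strictly smaller, so the algorithm terminates. Steps (4) and (5) occur only in regular states.

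\begin{lemma}\label{total}
For every distribution on $\{0,1\}^n$, the expected total loss of Algorithm \ref{alg} is at most an absolute constant $C_0$.
\end{lemma}

\begin{proof}
The initialization has loss at most $2$.

\emph{Step (1).} The discard has loss at most $1$. Let $Z_j$ be the $j$-th index with $c_i=0$ and $x_i=1$, or $n+1$ if there is none. For $z\le n$, we have $Z_j\le z$ exactly when $y_\Lambda(x)\ge j$, where $\Lambda=\{i\le z:c_i=0\}$. So Lemma \ref{GM} applies to $Z_j$. The indices with $c_i=1$ and $x_i=0$ are treated in the same way. The loss of these searches is at most $4D_0$.

\emph{Step (3).} The discarded mass and the loss are $\lesssim1/M\lesssim r^{-1/11}$. Afterwards the diameter is less than $2r$, so the next use of this step has a value of $r$ less than half as large. Along any path, the total loss and the total discarded mass of step (3) are therefore $\lesssim1$.

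\emph{Step (2).} Its loss is $\lesssim$ the expected increase of $\Psi$ that it causes. Tests never decrease the expectation of $\Psi$, and step (3) changes $\Psi$ by $\lesssim1$ in total. Since $0\le\Psi\le\pi$, the expected total loss of step (2) is $\lesssim1$.

The parameter $\Delta$ never increases. Call the steps that begin with a given value of $\Delta$ an \emph{epoch}. A discard in step (3) more than halves the diameter, so it ends the epoch, as does step (1). Condition on the first state of an epoch and draw $X$ from it. The later states of the epoch are then the conditional laws of $X$ given the answers. We show that steps (4) and (5) have expected loss $\preceq1/Q$ in the epoch.

\emph{Step (5).} By \eqref{range} and Lemma \ref{local}, it is used $\preceq\Delta/Q$ times on average. Each use has loss $\preceq1/\Delta$.

\emph{Step (4).} By Lemma \ref{balance}, its bias is at most some $b_0\preceq\Delta^{-1/2}/Q$, with $b_0\le\frac14$. Hence $\iota(X)$, computed in the current state, falls by at least $\log(4/3)$ at each use. During the epoch $\iota(X)$ never increases, and it is nonnegative. So for every $h\ge1$ and along every path,
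\begin{equation}\label{path}
\sum_{\text{uses of (4)}}(1+\iota(X))^{-1/2}\one_{\iota(X)\le h}\lesssim\sqrt h .
\end{equation}
Consider the uses with bias in $(b/2,b]$, and put $\lambda_b=\log(4\Delta/b)$. By Lemma \ref{entropy}, each of them has loss
\[
\lesssim b\sqrt{\lambda_b}\ \E\big[(1+\iota(X))^{-1/2}\one_{\iota(X)\le2\lambda_b\Delta}\ \big|\ \text{earlier answers}\big].
\]
By \eqref{path}, their expected total loss is $\lesssim b\lambda_b\sqrt\Delta$. The sum over $b=b_0,b_0/2,b_0/4,\dots$ is $\preceq1/Q$. Tests with zero bias have no loss.

Finally, the series $\sum(\log\Delta)^C\Delta^{-1/300}$ over the powers of $2$ converges.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For every $n$ and every distribution $P$ on $\{0,1\}^n$, there is a sampling tree which finds every $x\in\supp P$ and, for $X\sim P$, satisfies
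\[
H(P)\le\E\,\ell(X)\le H(P)+C .
\]
Moreover, $\Pr\big(\ell(X)>\log(1/P(X))+t\big)\le2\cdot2^{-t/C}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
The lower bound is Shannon's. By Lemmas \ref{total}, \ref{proc} and \ref{cut}, there are absolute constants $B_1$ and $a_1\in(0,\frac12]$ with the following property. Every distribution on $\{0,1\}^n$ has a tree which finds the signal with probability at least $a_1$ and whose leaves have excess at most $B_1$.

Run this tree for $P$, and let $z$ be the label reached. Two more tests decide whether $x=z$: we ask whether $x$ is $1$ throughout the support of $z$, and whether it is $0$ elsewhere. If $x=z$, stop. Otherwise start again with $P$ conditioned on all the answers.

Each attempt succeeds for at least one point of the current support, so the resulting tree is finite, and it finds every $x\in\supp P$. The number $T$ of attempts satisfies $\Pr(T>j)\le(1-a_1)^j$. The excesses of successive attempts add up, and the final leaf has probability $P(X)$. Therefore
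\[
\ell(X)-\log(1/P(X))\le(B_1+2)T,
\]
which gives both upper bounds.
\end{proof}

With randomization, the bound holds for each signal separately. It therefore also covers the case of an incorrect prior.

\begin{corollary}\label{point}
For every $P$ on $\{0,1\}^n$ there is a random sampling tree which always finds every $x\in\supp P$, and which uses on average at most $\log(1/P(x))+C$ tests for each fixed such $x$.
\end{corollary}

\begin{proof}
Consider the trees that find all of $\supp P$ and contain no redundant tests. They give finitely many functions $\ell$ on $\supp P$. Let $\nu$ be a distribution with the same support as $P$. By Theorem \ref{main}, one of these functions satisfies
\[
\sum_x\nu(x)\ell(x)\le H(\nu)+C\le\sum_x\nu(x)\log(1/P(x))+C .
\]
By continuity, this remains true for every $\nu$ on $\supp P$. Now apply the minimax theorem.
\end{proof}

\subsection{Signals with arbitrary amplitudes}\label{real}
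Theorem \ref{main} fails once the components can take three values (Example \ref{three}). If a small error probability is allowed, the entropy is still attained to first order. Cancellations between components are permitted.

\begin{theorem}\label{amp}
Let $P$ be a finitely supported distribution on $\R^n$ with entropy $H$, and let $0<\delta<\frac12$. There is a sampling tree which finds $X\sim P$ with probability at least $1-\delta$ and satisfies
\[
\E\,\ell(X)\le H+C\big(H^{5/6}+\log(1/\delta)\big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\beta=\frac14(1+H)^{-1/12}$ and $s=\lceil\beta^{-4}\rceil$. Let $\mu$ be the law of $X$ given the answers so far. Whenever there is a test with bias at most $\beta$, we ask it. Its answer has entropy at least $\frac34$. So these tests number at most $4H/3$ on average, and their total loss is $\lesssim\beta^2H$.

Suppose that there is no such test. Then every $y_\Lambda$ takes its median value with probability at least $2\beta$, so $\Pr(y_\Lambda(X)=y_\Lambda(X'))\ge4\beta^2$. The Littlewood--Offord inequality of Erd\H os \cite{Erd45} gives
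\[
\Pr\nolimits_\Lambda\big(y_\Lambda(x)=y_\Lambda(x')\big)\le d(x,x')^{-1/2}\qquad\text{for }x\ne x'\text{ in }\R^n .
\]
Hence some ball $\{x:d(c,x)\le s\}$ has mass at least $3\beta^2$.

A random partition of $\Omega$ into $s^2$ groups separates $s$ given indices with probability at least $\frac12$. So for some partition, the set $E$ of signals that differ from $c$ at most once in each group has $\mu(E)\ge\beta^2$. Apply Lemma \ref{GM} twice per group, for the law conditioned on $E$. First find the sum over the group. Then, if it differs from that of $c$, find the differing index by testing initial segments of the group. This finds each $x\in E$ with at most $\log(1/\mu(x))+4s^2$ tests. Lemma \ref{cut} turns it into an attempt with loss $\lesssim s^2$ whose label $z$ is correct with probability at least $\beta^2/2$.

We check $z$ up to $m=\lceil\log(2/(\beta^2\delta))\rceil$ times. For each check, choose $\Lambda$ such that $y_\Lambda(x)\ne y_\Lambda(z)$ for at least half of the remaining mass of signals $x\ne z$. Such a set exists, since a random $\Lambda$ does this on average. Two tests decide whether $y_\Lambda(x)=y_\Lambda(z)$. At the first failure we return to the beginning with the updated $\mu$. If all checks pass, we output $z$.

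As in Theorem \ref{main}, the tree is finite. There are at most $2/\beta^2$ attempts on average, so the error probability is at most $2^{1-m}/\beta^2\le\delta$. The checks use at most $2m+8/\beta^2$ tests on average. The loss of the whole tree is therefore
\[
\lesssim\beta^2H+\beta^{-10}+\log(1/\delta)\lesssim H^{5/6}+\log(1/\delta).
\]
The entropy of its leaf is at most $H$, and the theorem follows.
\end{proof}

\section{Examples}\label{EX}

\begin{example}
Let the support of a binary signal belong to an arbitrary family $\mathcal S$ of subsets of $\Omega$, such as the subtrees of a wavelet tree or the paths of a graph. By Corollary \ref{point}, each member of $\mathcal S$ is found with at most $\log|\mathcal S|+C$ tests on average. For the $s$-element supports this is $\log\binom ns+C$, for all $s$ and $n$.
\end{example}

\begin{example}
Let the components be independent and equal to $1$ with probability $p$. Theorem \ref{main} gives $nH(p,1-p)+C$ tests on average. If one can only test whether a sample vanishes and $(3-\sqrt5)/2<p<1$, then $n$ tests are needed \cite{Ung60}.
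\end{example}

\begin{example}
The thresholds cannot be bounded. Let $n\ge4$, and let $P$ be uniform on the vectors with exactly one zero, so that $H(P)=\log n$. Suppose that all thresholds are less than an integer $t\ge1$. A test then carries no information unless $|\Lambda|\le t$.

Follow the branch on which every informative test reports that the zero is outside $\Lambda$. After $\lfloor n/(2t)\rfloor$ tests, at least half of the signals are still on this branch. Hence $\E\,\ell(X)\ge n/(4t)$.
\end{example}

\begin{example}\label{three}
The signals in Theorem \ref{main} must be binary. Let $P$ have full support on $\{0,1,2\}^n$ and mass $1-\varepsilon$ at $c=(1,\dots,1)$. Then $H(P)\to0$ as $\varepsilon\to0$.

Suppose that a tree asks $m$ tests on input $c$, where $(n+1)^m<2^n$. Two distinct vectors $u,u'\in\{0,1\}^n$ have the same sums over all $m$ sets. So $c+u-u'$ receives the same answers as $c$. A tree that makes no errors therefore has $\E\,\ell(X)\ge(1-\varepsilon)n/\log(n+1)$.
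\end{example}

\section{Conclusion}
For every prior on binary signals, binary sampling vectors with adaptive thresholds match the Huffman code up to an absolute number of samples. For discrete signals with real amplitudes they attain the entropy to first order, with a small probability of error.

These results concern the number of noiseless samples. The constant given by the proof is very large, and we make no claim about the time needed to construct the tree. We do not know the best constant, or whether a single deterministic tree can achieve $\ell(x)\le\log(1/P(x))+C$ for all $x$.

\end{document}
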